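# ZO-AdaMetric: The Price of Adaptive Preconditioning in Zeroth-Order Convex Optimization

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Zeroth-order (ZO) methods minimize a function from its values alone. The basic method, ZO-SGD, estimates the gradient by finite differences along random directions and then takes a projected step. Its user has to choose two matrices: a learning rate matrix, or preconditioner, and the covariance of the random directions. The rates in [1], [2], [9], [12], [20] assume that a suitable geometry is known in advance. A poor choice can increase the regret bound by a factor of order $d$, the dimension.

Adaptive methods are meant to remove this choice. AdaGrad [8] learns a preconditioner from past gradients. McMahan and Streeter [16] measure such a method by its *competitive ratio*, which compares its regret with the regret bound of the best fixed preconditioner in hindsight. They obtain constant ratios on boxes, ellipsoids and $\ell_p$ balls, in some cases against diagonal matrices only. Later frameworks [11], [21] treat other structured geometries. These results use gradients, and they depend on the shape of the feasible set.

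For function values, ZO-AdaMM [4] combines adaptive learning rates with a Mahalanobis projection onto an arbitrary convex set. Chua and Yin [5] add the learning rate clip of [15] and ask whether it improves the method. Their regret bound, however, does not decrease when the gradients are anisotropic. Dbouk et al. [7] argue that isotropic directions leave little coordinate information to adapt to. Sampling probabilities for coordinates can be learned [17], but this concerns a fixed basis.

The purpose of adaptivity therefore leads to a more basic question. On an arbitrary convex set, can an adaptive ZO method match the best preconditioner and the best direction covariance in hindsight?

## II. Our Contributions

We answer this question, up to logarithmic factors, for convex losses with bounded and Lipschitz gradients. Suppose that $m+1$ function values are available in each of $T$ rounds. Let $B_m$ be the standard regret bound of ZO-SGD, minimized in hindsight over both matrices.

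- **Two values per round.** On every convex body, our algorithm ZO-AdaMetric has expected regret $O(\log^{3/2}d)\,\mathbb E B_1$, plus an additive term that is polynomial in $d$ and logarithmic in $T$.
- **Any number of values.** Up to factors logarithmic in $d$, and ignoring additive $o(\sqrt T)$ terms, the best competitive ratio on the worst convex body is
$$\min\{\sqrt m,\ d^{1/4}\}.$$
- **Gradients.** In the same sense, the best ratio for first-order methods lies between $c\,d^{1/4}/\log d$ and $C d^{1/4}$. The lower bound applies to every algorithm, so the constant ratios of [16] cannot be extended to all convex bodies.

Thus an unknown geometry costs almost nothing with two function values, while it can cost a power of $d$ with gradients. Each oracle is compared with its own benchmark, so this does not mean that values are more informative than gradients. To our knowledge, these ratios were not known on general convex bodies.

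The algorithm uses full matrices and keeps its learning rates in a band of ratio $O(d)$. We count function evaluations and make no claim about running time.

## III. Preliminaries

Let $d\ge2$ and $1\le m\le d$. Let $\mathcal X\subset\mathbb R^d$ be a convex body, meaning a compact convex set with nonempty interior. In round $t$, the learner chooses $x_t\in\mathcal X$ and an adversary chooses a differentiable convex loss $f_t:\mathbb R^d\to\mathbb R$. The loss may depend on $x_t$ and on all earlier rounds. The learner then evaluates $f_t$ at $x_t$ and at $m$ further points, which need not lie in $\mathcal X$. We write
$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x),\qquad g_t=\nabla f_t(x_t),\qquad V=\sum_{t=1}^Tg_tg_t^\top .$$
The letters $c,C$ denote positive absolute constants, and $\|x\|_Q^2=x^\top Qx$.

### A. ZO Oracle Gradients

Let $z_1,\dots,z_m$ be independent and uniform on the sphere of radius $\sqrt d$. Given $\Sigma=KK^\top\succ0$ and $\mu>0$, put $u_i=Kz_i$ and
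$$y_i=\frac{f(x+\mu u_i)-f(x)}{\mu},\qquad \hat g=\frac1m\sum_{i=1}^my_i\Sigma^{-1}u_i. \tag{1}$$
The estimator of [4], [5] is the case $m=1$, $\Sigma=I/d$. A superscript $\circ$ means that $y_i$ is replaced by its limit $y_i^\circ=\langle g,u_i\rangle$, where $g=\nabla f(x)$.

### B. Projection Under Mahalanobis Distance

Let $\Pi_{\mathcal X,Q}(a)=\operatorname{argmin}_{x\in\mathcal X}\|x-a\|_Q$. A step with learning rate matrix $Q^{-1}$ is
$$x_{t+1}=\Pi_{\mathcal X,Q}(x_t-Q^{-1}\hat g_t). \tag{2}$$
For $Q\succeq0$, the squared diameter
$$D(Q)=\max_{x,y\in\mathcal X}\|x-y\|_Q^2$$
is monotone, subadditive and positively homogeneous in $Q$.

### C. The Best Method in Hindsight

For fixed $Q$ and $\Sigma$, Lemmas 1 and 2 below show that (2), run with $\hat g_t^\circ$, satisfies
$$\mathbb ER_T\le D(Q)+\mathbb E\Big[3\operatorname{tr}(Q^{-1}V)+\tfrac1m\operatorname{tr}(Q^{-1}\Sigma^{-1})\operatorname{tr}(\Sigma V)\Big].$$
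Following [16], we compete with this bound, optimized in hindsight:
$$B_m(V)=\inf_{Q,\Sigma\succ0}\Big\{D(Q)+\operatorname{tr}(Q^{-1}V)+\tfrac1m\operatorname{tr}(Q^{-1}\Sigma^{-1})\operatorname{tr}(\Sigma V)\Big\}. \tag{3}$$
This quantity is invariant under affine changes of coordinates. For $P,W\succeq0$, define
$$F(P,W)=\operatorname{tr}\big[(P^{1/2}WP^{1/2})^{1/2}\big],\qquad \ell(Q;W)=\operatorname{tr}(Q^{-1}W)+\frac{F(Q^{-1},W)^2}{m}.$$
Minimizing over $\Sigma$ by Lemma 3, and then over the scale of $Q$, gives
$$B_m(V)=2\inf\Big\{\sqrt{\ell(S;V)}:\ S\succ0,\ D(S)=1\Big\}. \tag{4}$$

On the unit ball, $B_m(V)$ has order $\sqrt{\operatorname{tr}V}+\operatorname{tr}(V^{1/2})/\sqrt m$. Its worst case over unit gradients is the minimax rate $\sqrt{dT/m}$ of [9].

On $[-1,1]^d$ with $V=\operatorname{diag}(v)$, we have $B_1(V)\le C(\sum_iv_i^{1/3})^{3/2}$. If $\Sigma$ must be a multiple of $I$, the infimum in (3) is instead at least $d\sqrt{\sum_iv_i}$. This is larger by a factor of order $d$ when one coordinate dominates.

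On some sets, such as the simplex, non-quadratic regularizers can do better than (3). We do not compete with those.

## IV. ZO-AdaMetric

We choose coordinates in which $I$ maximizes $\det Q$ over $\{Q\succeq0:D(Q)\le1\}$. This is the Löwner position of $\mathcal X-\mathcal X$, and it gives $D(I)=1$. For a symmetric matrix, $\operatorname{Clip}(\cdot,a,b)$ clips each eigenvalue to $[a,b]$.

The algorithm works in batches. Within a batch, the learning rate is fixed and the directions adapt to an estimate $U$ of the whitened gradient second moment. A batch ends when its estimated cost reaches a threshold $\tau$.

Between batches we use a rent-or-buy rule in the spirit of [13]. Adding $\Delta$ to $Q$ costs $D(\Delta)$ in the regret bound. The algorithm buys the increment that would have given the largest net saving on all past batches.

**Algorithm 1** ZO-AdaMetric

Input: $x_1\in\mathcal X$ and parameters $\mu,\lambda,\tau$. Set $j=1$, $Q_0=d\tau I$, $Z=0$ and $U=\lambda I$. For $t=1,\dots,T$:

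1. Put $Q=Q_{j-1}$. Compute $\hat g_t$ by (1) with $K=Q^{-1/2}U^{-1/4}$, and compute $x_{t+1}$ by (2).
2. With the same $y_i$ and $z_i$, compute
$$Y_t=\frac1m\sum_{i=1}^m\frac{y_i^2}{2}\,U^{1/4}\Big(\frac{d+2}{d}z_iz_i^\top-I\Big)U^{1/4}.$$
3. Set $Z\leftarrow Z+Y_t$ and $U\leftarrow\operatorname{Clip}(\lambda I+Z,\lambda/2,\infty)$.
4. If $\operatorname{tr}U+(\operatorname{tr}U^{1/2})^2/m\ge\tau$, end batch $j$. Set $\widehat W_j=Q^{1/2}UQ^{1/2}$ and
$$\Delta_j=\operatorname*{argmin}_{\Delta\succeq0}\Big\{D(\Delta)+\sum_{i\le j}\ell(Q+\tau I+\Delta;\widehat W_i)\Big\},\qquad Q_j=Q+\tau I+\Delta_j. \tag{5}$$
Then reset $Z=0$ and $U=\lambda I$, and increase $j$ by one.

The objective in (5) is coercive and strictly convex, so it has a unique minimizer. The increment $\tau I$ imposes a decreasing upper bound on the learning rate, like the upper clip in [5], [15].

## V. Convergence Analysis

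We use two assumptions.

- **A1**: Each $f_t$ is convex and has an $L_g$-Lipschitz gradient.
- **A2**: $|\langle\nabla f_t(x),y-z\rangle|\le G$ for all $x,y,z\in\mathcal X$.

The learner knows $\mathcal X$, $T$, $G$ and $L_g$. The constant $L_g$ affects only the choice of $\mu$.

### A. Preliminary Lemmas

The first four lemmas are standard. The auxiliary sequence in Lemma 2 comes from [18]. The function $F$ is known as the fidelity, and its variational formula goes back to [3].

**Lemma 1.** *We have $\mathbb E\hat g^\circ=g$ and, for every $Q\succ0$,*
$$\mathbb E\|\hat g^\circ\|_{Q^{-1}}^2\le3\|g\|_{Q^{-1}}^2+\tfrac1m\operatorname{tr}(Q^{-1}\Sigma^{-1})\,g^\top\Sigma g .$$

**Lemma 2.** *Run (2) with positive definite matrices $Q_{(1)}\preceq Q_{(2)}\preceq\cdots$, and put $Q_{(0)}=0$. Let $x_t'$ follow the same recursion from $x_1$, with $g_t-\hat g_t$ in place of $\hat g_t$. For every $\sigma\le T$ and $x\in\mathcal X$,*
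$$\sum_{t\le\sigma}\langle g_t,x_t-x\rangle\le\sum_{t\le\sigma}\Big[D(Q_{(t)}-Q_{(t-1)})+\tfrac12\|\hat g_t\|^2_{Q_{(t)}^{-1}}+\tfrac12\|g_t-\hat g_t\|^2_{Q_{(t)}^{-1}}+\langle g_t-\hat g_t,x_t-x_t'\rangle\Big].$$

**Lemma 3.** *For $P,W\succeq0$,*
$$F(P,W)=\inf_{\Sigma\succ0}\sqrt{\operatorname{tr}(P\Sigma^{-1})\operatorname{tr}(\Sigma W)}=\inf_{\Sigma\succ0}\tfrac12\big[\operatorname{tr}(P\Sigma^{-1})+\operatorname{tr}(\Sigma W)\big].$$
*The function $F$ is monotone and subadditive in each argument separately. It is jointly superadditive:*
$$\sum_iF(P_i,W_i)\le F\Big(\sum_iP_i,\sum_iW_i\Big). \tag{6}$$

**Lemma 4.** *In the coordinates of Section IV, every $Q\succeq0$ satisfies $\det Q\le D(Q)^d$ and $\operatorname{tr}Q\le d\,D(Q)$. Under A2, $\|g_t\|\le\sqrt d\,G$.*

### B. Upper Bound on Every Convex Body

We divide the losses by $\sqrt d\,G$, so that $\|g_t\|\le1$, and measure $L_g$ after these normalizations. For a sufficiently large absolute constant $C_0$, we choose
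$$\varepsilon=\frac1{32\log_2(512d)},\qquad\lambda=\frac{C_0\sqrt d\log(2T)}{\varepsilon},\qquad\tau=\frac{64d^2\lambda}{\varepsilon^2},\qquad\mu L_g\le\frac1{(d\tau T)^2}. \tag{7}$$

Let $W_j$ be the sum of $g_tg_t^\top$ over batch $j$. For a round $t$ in that batch, put $\tilde g_t=Q_{j-1}^{-1/2}g_t$. Let $\widetilde W_t$ be the sum of $\tilde g_s\tilde g_s^\top$ over the rounds $s\le t$ of the batch.

Let $\sigma$ be the first round in which $\|Z-\widetilde W_t\|_{\rm op}>\lambda/2$ after step 3, with $\sigma=T$ if there is none. Let $J$ be the number of batches that end strictly before round $\sigma$. We write $\mathbb E_t$ for expectation over the directions of round $t$.

**Lemma 5.** *We have $\mathbb P(\sigma<T)\le1/T$ and*
$$\sum_{t\le\sigma}\mathbb E_t\|\hat g_t^\circ\|^2_{Q_{(t)}^{-1}}\le5(J+1)\tau,$$
*where $Q_{(t)}$ is the matrix used in round $t$. For every $j\le J$,*
$$W_j\preceq\widehat W_j\preceq W_j+2\lambda Q_{j-1},\qquad\tau\le\ell(Q_{j-1};\widehat W_j)\le2\tau. \tag{8}$$

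The next three lemmas are deterministic consequences of (5) and (8). We split $\ell(Q;\widehat W_j)$ into
$$\hat a_j(Q)=F(Q^{-1},\widehat W_j)^2/m,\qquad\hat b_j(Q)=\operatorname{tr}(Q^{-1}\widehat W_j).$$

**Lemma 6.** *For $j\le J$,*
$$D(Q_0)+\sum_{i\le j}D(Q_i-Q_{i-1})\le(d+3j)\tau,\qquad\frac{I}{d(d+3j)\tau}\preceq Q_j^{-1}\preceq\frac{I}{(d+j)\tau}. \tag{9}$$
*If $h$ is the sum of any subfamily of $\hat a_1,\hat b_1,\dots,\hat a_j,\hat b_j$, then*
$$h(Q_j)-h(Q_j+\Delta)\le D(\Delta)\quad\text{for all }\Delta\succeq0. \tag{10}$$

Each batch therefore contributes $O(\tau)$ to the regret, and it remains to bound the number of batches. In the next two lemmas, $S\succ0$ is any matrix with $D(S)=1$, and $n$ is a power of two with $128d\le n\le J/2$.

**Lemma 7.** *We have*
$$\sum_{j=n+1}^{2n}\hat a_j(Q_{j-1})\le\frac{n\tau}4+\varepsilon^{-3/2}\,\frac{F(S^{-1},V)}{\sqrt m}.$$

This is the main step. The algorithm may make many separate purchases, each of which costs as much as one joint purchase would. Inequality (6) charges all purchases at one time scale to a single comparator $S$. The learning rate bounds (9) leave only $O(\log d)$ scales to consider. The square root of the trace term does not satisfy (6), and we obtain a weaker bound for it.

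**Lemma 8.** *We have*
$$\sum_{j=n+1}^{2n}\hat b_j(Q_{j-1})\le\frac{n\tau}4+\frac{8\sqrt d\,\operatorname{tr}(S^{-1}V)}{n\tau}.$$

**Theorem 9.** *Let $\mathcal X\subset\mathbb R^d$ be any convex body, and assume A1 and A2. Algorithm 1 with the parameters (7) satisfies, in the original units,*
$$\mathbb ER_T\le C\rho_m\,\mathbb EB_m(V)+CGd^4\log^3(2d)\log(2T),$$
*where $\rho_1=\log^{3/2}(2d)$ and $\rho_m=d^{1/4}$ for $m\ge2$.*

**Remark 1.** Consider the stochastic problem of [4], [5], where the $f_t$ are independent copies of a random loss with mean $f$. Suppose that $\mathbb E[\nabla f_t(x)\nabla f_t(x)^\top]\preceq\Gamma$ on $\mathcal X$. By (3), $B_m$ is concave and monotone. The average iterate therefore has expected error at most $C\rho_mB_m(\Gamma)/\sqrt T$, plus the additive term of Theorem 9 divided by $T$. The algorithm does not need to know $\Gamma$.

### C. Lower Bound for Every Algorithm

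**Theorem 10.** *For every $d\ge3600$ there is a convex body $\mathcal X\subset\mathbb R^d$ with the following property. Let $T\ge d$, and consider any learner, even one that is shown $f_t$ after each round. There is a fixed sequence of linear losses, satisfying A2 with $G=4$, for which*
$$\mathbb ER_T\ge c\,d^{1/4}\sqrt T\qquad\text{and}\qquad\mathbb ER_T\ge c\min\Big\{\sqrt m,\frac{d^{1/4}}{\log d}\Big\}B_m(V)\quad\text{for all }m.$$

The construction uses a binary tree like the mistake trees of [14], compressed into few dimensions by random vectors. A general link between adaptive regret and martingale geometry was established in [10].

Define the *price of adaptivity* $\rho^*(d,m)$ as the infimum of all $\rho$ with the following property. On every convex body in $\mathbb R^d$, some learner using $m+1$ values per round achieves
$$\mathbb ER_T\le\rho\,\mathbb EB_m(V)+o(\sqrt T).$$
For fixed $G$ and $L_g$, the remainder must be uniform over adversaries satisfying A1 and A2.

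**Corollary 11.** *For $d\ge3600$ and $1\le m\le d$,*
$$c\min\Big\{\sqrt m,\frac{d^{1/4}}{\log d}\Big\}\le\rho^*(d,m)\le C\min\big\{\sqrt m\log^{3/2}d,\ d^{1/4}\big\}.$$
*For learners that observe gradients, with the benchmark $\inf_Q\{D(Q)+\operatorname{tr}(Q^{-1}V)\}$, the corresponding price lies between $c\,d^{1/4}/\log d$ and $Cd^{1/4}$.*

**Remark 2.** The losses in Theorem 10 are fixed and linear. By Section III-C, ZO-SGD tuned to that sequence has expected regret $O(B_m(V))$. The lower bound therefore also holds against the actual regret of the best fixed method.

## VI. Conclusions and Future Work

We have determined, up to logarithms, the worst-case cost of learning a preconditioner on a convex body from $m+1$ function values per round. The cost is polylogarithmic for two values, grows like $\sqrt m$, and reaches the first-order cost $d^{1/4}$ near $m=\sqrt d$.

The logarithmic gaps remain open. The additive term in Theorem 9 is negligible only when $T$ exceeds a polynomial in $d$, and we have not tried to minimize it. The update (5) involves $D$, which can be hard to compute for a general body. Efficient versions and extensions to nonconvex losses are natural next steps.

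## Appendix

### A. Proof of Lemma 1

For $z$ uniform on the sphere of radius $\sqrt d$,
$$\mathbb Ezz^\top=I,\qquad\mathbb E[\langle a,z\rangle^2zz^\top]=\frac d{d+2}\big(\|a\|^2I+2aa^\top\big). \tag{11}$$
Put $a=K^\top g$. The vector $\hat g^\circ$ is the average of $m$ independent copies of $\langle a,z\rangle K^{-\top}z$. By (11), each copy has mean $g$, and its second moment in the $Q^{-1}$ norm is at most
$$\operatorname{tr}(Q^{-1}\Sigma^{-1})\,g^\top\Sigma g+2\|g\|^2_{Q^{-1}}.$$
Averaging divides the variance by $m$, which gives the claim. □

### B. Proof of Lemma 2

The projection is nonexpansive in its own norm. With $Q=Q_{(t)}$, this gives
$$2\langle\hat g_t,x_t-x\rangle\le\|x_t-x\|_Q^2-\|x_{t+1}-x\|_Q^2+\|\hat g_t\|^2_{Q^{-1}}.$$
After summation, the distance terms total at most $\sum_{t\le\sigma}D(Q_{(t)}-Q_{(t-1)})$. The same argument applies to $x_t'$ and $g_t-\hat g_t$. Add the two bounds and use
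$$\langle g_t,x_t-x\rangle=\langle\hat g_t,x_t-x\rangle+\langle g_t-\hat g_t,x_t'-x\rangle+\langle g_t-\hat g_t,x_t-x_t'\rangle.\qquad\square$$

### C. Proofs of Lemmas 3 and 4

The number $F(P,W)$ is the nuclear norm of $P^{1/2}W^{1/2}=(P^{1/2}\Sigma^{-1/2})(\Sigma^{1/2}W^{1/2})$. Hölder's inequality and the arithmetic–geometric mean inequality show that both infima are at least $F$. For $P,W\succ0$, both are attained at
$$\Sigma=P^{1/2}(P^{1/2}WP^{1/2})^{-1/2}P^{1/2}.$$
The singular case follows by adding a vanishing multiple of $I$ to $P$ and $W$.

Thus $F$ is an infimum of monotone linear functions of $(P,W)$. This gives monotonicity and (6). Also, $F(P_1+P_2,W)$ is the nuclear norm of the matrix obtained by stacking $P_1^{1/2}W^{1/2}$ on $P_2^{1/2}W^{1/2}$. The triangle inequality gives subadditivity in $P$, and symmetry gives it in $W$. This proves Lemma 3.

For Lemma 4, scale a nonzero $Q$ so that $D(Q)=1$. Then $D((1-s)I+sQ)\le1$ for $s\in[0,1]$, so $\det((1-s)I+sQ)\le1$. Taking $s=1$ gives $\det Q\le1$, and differentiating at $s=0$ gives $\operatorname{tr}Q\le d$. Finally, $\|g_t\|^2\le d\,D(g_tg_t^\top)\le dG^2$. □

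### D. Proof of Lemma 5

Let $U_t$ be the matrix $U$ used in steps 1 and 2 of round $t$. By construction,
$$U_t\succeq\tfrac\lambda2I,\qquad\operatorname{tr}U_t+(\operatorname{tr}U_t^{1/2})^2/m<\tau,\qquad\|\tilde g_t\|^2\le\frac1{d\tau}\le\frac\lambda4. \tag{12}$$
For $t\le\sigma$, the estimate built from the earlier rounds of the batch has error at most $\lambda/2$, so the clip has been inactive. Hence
$$U_t\succeq\widetilde W_t-\tilde g_t\tilde g_t^\top+\tfrac\lambda2I\succeq\widetilde W_t+\tfrac\lambda4I. \tag{13}$$
In the rest of this proof, sums over $t$ run over the rounds $t\le\sigma$ of one batch. By (12) and (13), $\sum_t\|\tilde g_t\|^2\le\tau$.

*Finite differences.* We have $\|u_i\|^2\le\sqrt{2/\lambda}/\tau\le1$. Therefore $|y_i^\circ|\le1$, and A1 gives $|y_i-y_i^\circ|\le(d\tau T)^{-2}$. Since $\|U_t\|_{\rm op}\le\tau$, it follows that
$$\|Y_t-Y_t^\circ\|_{\rm op}\le\frac1T,\qquad\|\hat g_t-\hat g_t^\circ\|_{Q_{(t)}^{-1}}\le\frac{\sqrt d\,\tau^{1/4}}{(d\tau T)^2}\le\frac1{T\sqrt{(d+3T)\tau}}. \tag{14}$$

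*Concentration.* Put $a=U_t^{-1/4}\tilde g_t$, so that $y_i^\circ=\langle a,z_i\rangle$. Equation (11) gives $\mathbb E_tY_t^\circ=\tilde g_t\tilde g_t^\top$. Each of the $m$ independent matrices averaged in $Y_t^\circ$ has Frobenius norm at most
$$\langle a,z\rangle^2\big(z^\top U_t^{1/2}z+\operatorname{tr}U_t^{1/2}\big).$$
By (12), this is always at most $Cd/\sqrt{\lambda\tau}\le C$. The eighth moments of $\langle v,z\rangle$ are bounded uniformly over unit vectors $v$. By Cauchy–Schwarz and Minkowski's inequality, the second moment of the displayed expression is therefore at most $C\|a\|^4(\operatorname{tr}U_t^{1/2})^2$. Consequently,
$$\sum_t\mathbb E_t\|Y_t^\circ-\tilde g_t\tilde g_t^\top\|_F^2\le\frac{C\tau}\lambda\sum_t\|\tilde g_t\|^4\le\frac{C\tau}{\lambda d}\le\frac{Cd}{\varepsilon^2}.$$

We use the following consequence of [19, Theorem 3.4]. Suppose that a Hilbert space martingale starts at zero, has increments of norm at most $b$, and has total conditional variance at most $v$. Then its norm ever exceeds $r$ with probability at most $2\exp(-r^2/(2v+2br/3))$.

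The event that round $t$ belongs to batch $j$ and satisfies $t\le\sigma$ is determined before the directions of that round are drawn. So the inequality applies to each batch. With $r=\lambda/4$ and $C_0$ large, the probability is at most $T^{-2}$. There are at most $T$ batches, and the errors $Y_t-Y_t^\circ$ total at most $1\le\lambda/4$. Hence $\mathbb P(\sigma<T)\le1/T$.

*Second moments.* By Lemma 1,
$$\mathbb E_t\|\hat g_t^\circ\|^2_{Q_{(t)}^{-1}}\le3\|\tilde g_t\|^2+\tfrac1m\operatorname{tr}(U_t^{1/2})\,\tilde g_t^\top U_t^{-1/2}\tilde g_t.$$
We now use the trace argument of [8]. Put $H_t=\widetilde W_t+\frac\lambda4I$. By (13), operator monotonicity of the square root, and concavity of its trace,
$$\tilde g_t^\top U_t^{-1/2}\tilde g_t\le\tilde g_t^\top H_t^{-1/2}\tilde g_t\le2\operatorname{tr}H_t^{1/2}-2\operatorname{tr}(H_t-\tilde g_t\tilde g_t^\top)^{1/2}.$$
These terms telescope, and by (12) and (13) they total at most $2\sqrt{m\tau}$. Each batch therefore contributes at most $3\tau+2\tau$. The rounds $t\le\sigma$ lie in $J+1$ batches.

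*Completed batches.* Let batch $j\le J$ end in round $t$ with the matrix $U$. Since $t<\sigma$, we have $\widetilde W_t\preceq U\preceq\widetilde W_t+2\lambda I$. This is the first part of (8). By (13), it also gives $U\preceq U_t+2\lambda I$. The choice (7) implies
$$2d\lambda\le\varepsilon^2\tau/32,\qquad d\sqrt{2\lambda}\le\varepsilon\sqrt\tau/5. \tag{15}$$
These bound the increases of $\operatorname{tr}U$ and $\operatorname{tr}U^{1/2}$ in the last round. Together with (12), they give
$$\ell(Q_{j-1};\widehat W_j)=\operatorname{tr}U+(\operatorname{tr}U^{1/2})^2/m\le2\tau.$$
The lower bound in (8) is the stopping rule. □

### E. Proof of Lemma 6

Put $\mathcal L_j(Q)=\sum_{i\le j}\ell(Q;\widehat W_i)$, which is nonincreasing in $Q$. Comparing $\Delta_j$ with $0$ in (5), and using (8), gives
$$D(\Delta_j)\le\mathcal L_j(Q_{j-1})-\mathcal L_j(Q_j)\le2\tau+\mathcal L_{j-1}(Q_{j-1})-\mathcal L_j(Q_j).$$
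Hence $\sum_{i\le j}D(\Delta_i)\le2j\tau$. Since $D(I)=1$, the first part of (9) follows. It implies $D(Q_j)\le(d+3j)\tau$. Lemma 4 and the bound $Q_j\succeq(d+j)\tau I$ give the second part.

Comparing $\Delta_j$ with $\Delta_j+\Delta$ in (5), and using subadditivity of $D$, gives
$$\mathcal L_j(Q_j)-\mathcal L_j(Q_j+\Delta)\le D(\Delta).$$
Each $\hat a_i$ and $\hat b_i$ contributes a nonnegative amount to the left side. Dropping some of them proves (10). □

### F. Proof of Lemma 7

We first record a bound that is also used for Lemma 8. Let $\delta_j=\log\det Q_j-\log\det Q_{j-1}$. All eigenvalues of $Q_{j-1}^{-1}Q_j$ are at least one, so each is at most their product. With Lemmas 4 and 6, this gives
$$Q_j\preceq e^{\delta_j}Q_{j-1},\qquad\sum_{j=n+1}^{2n}\delta_j\le d\log\frac{d+6n}{d+n}\le2d. \tag{16}$$

Put $a_j(Q)=F(Q^{-1},W_j)^2/m$ and $\phi=F(S^{-1},V)/\sqrt m$. For $Q\succeq Q_{j-1}$ we have $F(Q^{-1},2\lambda Q_{j-1})\le d\sqrt{2\lambda}$. Subadditivity, (8) and (15) then give
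$$a_j(Q)\le\hat a_j(Q)\le2\tau,\qquad\hat a_j(Q)\le a_j(Q)+\varepsilon\tau. \tag{17}$$

For a power of two $s\le n$, divide $\{n+1,\dots,2n\}$ into consecutive intervals of length $s$. For such an interval $E$, let $Q_E=Q_{\max E}$. Define
$$X_s=\sum_{|E|=s}\ \sum_{j\in E}a_j(Q_E),\qquad X_{2n}=0.$$

*The smallest scale.* Let $s_0$ be the largest power of two not exceeding $n/(128d)$. The function $a_j$ is nonincreasing and homogeneous of degree $-1$. So (16) and (17) give
$$a_j(Q_{j-1})-a_j(Q_E)\le2\tau\sum_{i\in E}\delta_i\qquad(j\in E).$$
Summing over the intervals of length $s_0$, we obtain
$$\sum_{j=n+1}^{2n}a_j(Q_{j-1})\le X_{s_0}+4ds_0\tau\le X_{s_0}+\frac{n\tau}{32}. \tag{18}$$

*From one scale to the next.* Fix $s$ with $s_0\le s\le n$, and put $\beta=\varepsilon\tau s$. For an interval $E$ of length $s$, let $E'$ be the interval of length $2s$ that contains it. When $s=n$, interpret $Q_{E'}^{-1}$ and $(Q_{E'}+\beta S)^{-1}$ as zero. Define
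$$R_E=(Q_E+\beta S)^{-1}-(Q_{E'}+\beta S)^{-1}\succeq0.$$
These are decrements of the decreasing sequence $(Q_j+\beta S)^{-1}$ over disjoint ranges of $j$. Hence
$$\sum_{|E|=s}R_E\preceq(\beta S)^{-1}. \tag{19}$$

By monotonicity,
$$a_j(Q_E)-a_j(Q_{E'})\le\big[a_j(Q_E)-a_j(Q_E+\beta S)\big]+\big[a_j(Q_E+\beta S)-a_j(Q_{E'}+\beta S)\big].$$
Apply (10) at the index $\max E$, with $h=\sum_{j\in E}\hat a_j$ and $\Delta=\beta S$. By (17), the first brackets sum over $j\in E$ to at most $\beta+\varepsilon\tau s=2\varepsilon\tau s$.

For the second bracket, use $p^2-q^2\le2p(p-q)$, subadditivity of $F$, and (17). The bracket is at most $2\sqrt{2\tau/m}\,F(R_E,W_j)$. Now (6) and (19) give
$$\sum_{|E|=s}\sum_{j\in E}F(R_E,W_j)\le F\Big(s\sum_{|E|=s}R_E,\ V\Big)\le\sqrt{\frac s\beta}\,F(S^{-1},V).$$
Therefore
$$X_s-X_{2s}\le2\varepsilon n\tau+\frac{3\phi}{\sqrt\varepsilon}.$$

*Summation.* There are at most $\log_2(512d)=1/(32\varepsilon)$ scales from $s_0$ to $n$. Thus $X_{s_0}\le n\tau/16+\varepsilon^{-3/2}\phi$. Insert this in (18). Replacing $a_j$ by $\hat a_j$ adds at most $\varepsilon n\tau\le n\tau/32$, which proves the lemma. □

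### G. Proof of Lemma 8

By (8) and (16), $\hat b_j(Q_{j-1})-\hat b_j(Q_j)\le2\tau\delta_j$. These differences total at most $4d\tau\le n\tau/32$. It remains to bound $\sum_j\hat b_j(Q_j)$.

Fix $\beta>0$. For $n<j\le2n$, put
$$\widehat V_j=\sum_{i=n+1}^j\widehat W_i,\qquad P_j=Q_j^{-1},\qquad\bar P_j=(Q_j+\beta S)^{-1},$$
and set $P_{2n+1}=\bar P_{2n+1}=0$.

Apply (10) with $h(Q)=\operatorname{tr}(Q^{-1}\widehat V_j)$ and $\Delta=sS$. Dividing by $s$ and letting $s\downarrow0$ gives $\operatorname{tr}(SP_j\widehat V_jP_j)\le1$. In particular, $SP_j\widehat V_jP_jS\preceq S$. Since $P_j=\bar P_j+\beta\bar P_jSP_j$, we obtain
$$P_j\widehat V_jP_j\preceq2\bar P_j(\widehat V_j+\beta^2S)\bar P_j. \tag{20}$$

For $Q\succ0$ and $\Delta\succeq0$, define
$$M(Q,\Delta)=Q-Q(Q+\Delta)^{-1}Q=\Delta-\Delta(Q+\Delta)^{-1}\Delta.$$
The first expression shows that $M\succeq0$. The second shows that $M$ is nondecreasing in $Q$. Taking $\Delta=Q_{j+1}-Q_j$, we can therefore write
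$$P_j-P_{j+1}=P_jMP_j,\qquad\bar P_j-\bar P_{j+1}=\bar P_j\bar M\bar P_j,\qquad0\preceq M\preceq\bar M.$$
For $j=2n$, this holds with $M=Q_j$ and $\bar M=Q_j+\beta S$. Together with (20), it gives
$$\operatorname{tr}\big[\widehat V_j(P_j-P_{j+1})\big]\le2\operatorname{tr}\big[(\widehat V_j+\beta^2S)(\bar P_j-\bar P_{j+1})\big].$$

Sum over $n<j\le2n$, and sum by parts on both sides:
$$\begin{aligned}\sum_j\hat b_j(Q_j)&\le2\sum_j\operatorname{tr}(\widehat W_j\bar P_j)+2\beta^2\operatorname{tr}(S\bar P_{n+1})\\&\le\frac{2\operatorname{tr}(S^{-1}V)}\beta+4nd\lambda+\frac{2\beta^2d}{n\tau}.\end{aligned}$$
The second line uses (8), the bounds $\bar P_j\preceq(\beta S)^{-1}$ and $\bar P_j\preceq Q_{j-1}^{-1}$, the learning rate bound $Q_n^{-1}\preceq I/(n\tau)$, and $\operatorname{tr}S\le d$. Finally, choose $\beta=n\tau/(4\sqrt d)$ and note that $4nd\lambda\le n\tau/16$. □

### H. Proof of Theorem 9

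By convexity, $R_T\le\max_{x\in\mathcal X}\sum_t\langle g_t,x_t-x\rangle$. In normalized units, each term is at most one. By Lemma 5, the rounds after $\sigma$ contribute at most one in expectation.

Apply Lemma 2 to the remaining rounds. The event $\{t\le\sigma\}$ and the points $x_t,x_t'$ are determined before the directions of round $t$ are drawn. Hence the terms $\langle g_t-\hat g_t^\circ,x_t-x_t'\rangle$ have total expectation zero. Also,
$$\mathbb E_t\|g_t-\hat g_t^\circ\|^2_{Q_{(t)}^{-1}}\le\mathbb E_t\|\hat g_t^\circ\|^2_{Q_{(t)}^{-1}}.$$
By (9), $\|x_t-x_t'\|^2_{Q_{(t)}}\le(d+3T)\tau$. So (14) shows that passing from $\hat g_t^\circ$ to $\hat g_t$ at most doubles the quadratic terms and adds an absolute constant. Lemmas 5 and 6 give
$$\mathbb ER_T\le C\tau(d+\mathbb EJ). \tag{21}$$

We bound $J$ on each run. Suppose that $J\ge512d$, and let $n$ be the largest power of two not exceeding $J/2$. Then $n>J/4\ge128d$. Fix $S\succ0$ with $D(S)=1$, and put $r=\sqrt{\ell(S;V)}$. By (8) and Lemmas 7 and 8,
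$$n\tau\le\sum_{j=n+1}^{2n}(\hat a_j+\hat b_j)(Q_{j-1})\le\frac{n\tau}2+\varepsilon^{-3/2}r+\frac{8\sqrt d\,r^2}{n\tau}.$$
Thus $n\tau\le C(\varepsilon^{-3/2}+d^{1/4})r\le Cd^{1/4}r$.

If $m=1$, then $\hat b_j\le\hat a_j$, since $\operatorname{tr}H\le(\operatorname{tr}H^{1/2})^2$ for $H\succeq0$. Lemma 7 alone then gives $n\tau\le n\tau/2+2\varepsilon^{-3/2}r$.

Taking the infimum over $S$ and using (4), we obtain in all cases
$$J\tau\le512d\tau+C\rho_mB_m(V).$$
Insert this in (21) and multiply by $\sqrt d\,G$ to restore the original units. By (7), the additive term is
$$CGd^{3/2}\tau\le CGd^4\log^3(2d)\log(2T).\qquad\square$$

### I. Proof of Theorem 10

*The body.* Let $k\ge2$ be the largest power of two not exceeding $\sqrt d/30$. Assign an independent vector $v_\omega\sim N(0,I/d)$ to each sign string $\omega$ of length less than $k$. For $s\in\{\pm1\}^k$, let $A_s$ be the $d\times k$ matrix whose $j$th column is $v_{(s_1,\dots,s_{j-1})}$.

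For a pair $s,s'$, let $H$ have as its columns the at most $2k$ distinct vectors occurring in $A_s$ or $A_{s'}$. By [6, Theorem II.13], all singular values of $H$ lie within $(\sqrt{2k}+r)/\sqrt d$ of one, except with probability $2e^{-r^2/2}$. Take $r=3\sqrt k$ and a union bound over the $4^k$ pairs. We can then fix the vectors so that
$$\|H^\top H-I\|_{\rm op}\le\frac1{2\sqrt k}\qquad\text{for every pair }s,s'.$$

Put $x_s=A_ss$, and let $\mathcal X$ be the set of points within distance $1/4$ of $\operatorname{conv}\{x_s\}$. Let $p$ be the first index at which $s$ and $s'$ differ, with $p=k$ if they are equal. The matrices $A_s$ and $A_{s'}$ share exactly their first $p$ columns, so
$$A_s^\top x_{s'}=(s_1',\dots,s_p',0,\dots,0)^\top+e,\qquad\|e\|\le\tfrac12. \tag{22}$$
Also $\|A_s\|_{\rm op}\le2$. It follows that $|\langle v_\omega,x\rangle|\le2$ for all $\omega$ and all $x\in\mathcal X$.

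*The losses.* Use $k$ phases of $n=\lfloor T/k\rfloor$ rounds, followed by zero losses. In phase $j$, let $g_t=\zeta_tv_{(s_1,\dots,s_{j-1})}$, where the $\zeta_t$ are independent fair signs. Let $\Xi_j$ be the sum of the signs in that phase, and set $s_j=-\operatorname{sign}\Xi_j$, with $s_j=1$ if $\Xi_j=0$. This sequence does not depend on the learner, and it satisfies A2 with $G=4$.

Every learner has expected loss zero, because $\zeta_t$ is independent of $x_t$ and of the earlier rounds. By (22) with $s'=s$, the loss of $x_s$ is at most $-\frac12\sum_j|\Xi_j|$. The second and fourth moments of $\Xi_j$ give $\mathbb E|\Xi_j|\ge\sqrt{n/3}$. Hence some fixed realization of the signs satisfies
$$\mathbb ER_T\ge ck\sqrt n\ge c\,d^{1/4}\sqrt T. \tag{23}$$

*The benchmark.* For this realization, $V=nA_sA_s^\top$. For $E\subset\{1,\dots,k\}$, let $s_E$ equal $s$ on $E$ and zero elsewhere. By (22), every point of $A_s^\top\mathcal X$ is within distance $3$ of the convex hull of the vectors $s_{\{1,\dots,p\}}$.

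For $0\le l\le\log_2k$, define weights by
$$\frac1{w_l}=\frac1{2\log_2(2k)}+\frac{2^{-l/2}}8,$$
so that $\sum_l1/w_l\le1$. Put
$$P_0=\sum_lw_l\sum_{\substack{E\text{ dyadic}\\|E|=2^l}}s_Es_E^\top,\qquad P=8P_0+72I.$$
Every prefix $\{1,\dots,p\}$ is a disjoint union of dyadic intervals of distinct lengths. Cauchy–Schwarz therefore gives $s_{\{1,\dots,p\}}s_{\{1,\dots,p\}}^\top\preceq P_0$. Consequently,
$$yy^\top\preceq P\qquad\text{for all }y\in A_s^\top(\mathcal X-\mathcal X). \tag{24}$$

At level $l$ there are $k/2^l$ vectors $s_E$, each of norm $2^{l/2}$. Using $w_l\le\min\{2\log_2(2k),\,8\cdot2^{l/2}\}$ and subadditivity of the trace of the square root, we get
$$\operatorname{tr}P\le Ck\log^2(2k),\qquad\operatorname{tr}P^{1/2}\le Ck\Big(1+\sum_l\sqrt{w_l2^{-l}}\Big)\le Ck.$$

Take $Q=A_sP^{-1}A_s^\top+I/D(I)$. By (24), $D(Q)\le2$. Moreover, $A_s^\top Q^{-1}A_s\preceq P$, so
$$\operatorname{tr}(Q^{-1}V)\le n\operatorname{tr}P,\qquad F(Q^{-1},V)\le\sqrt n\operatorname{tr}P^{1/2}.$$
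Equation (4) now gives, for every $m$,
$$B_m(V)\le Ck\sqrt n\Big(\frac{\log(2k)}{\sqrt k}+\frac1{\sqrt m}\Big).$$
Since $k$ has order $\sqrt d$, comparison with (23) completes the proof. □

### J. Proof of Corollary 11

The lower bound follows from Theorem 10. Its first inequality shows that an additive $o(\sqrt T)$ term cannot absorb the regret.

For the upper bound, run Algorithm 1 either with all $m$ directions or with only one. Equation (4) gives $B_1(V)\le\sqrt m\,B_m(V)$, so Theorem 9 yields both terms in the minimum.

Finally, $F(Q^{-1},V)^2\le d\operatorname{tr}(Q^{-1}V)$. The first-order benchmark is therefore within a factor $\sqrt2$ of $B_d(V)$. A learner with gradients can run Algorithm 1 with $m=d$ and exact directional derivatives, and Theorem 10 already applies to such learners. □
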